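# One permutation for many comparisons: the actual family-wise error of AdaStop

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaStop compares several agents with a group-sequential permutation test in which one permutation is applied to every compared pair. We ask what this sharing does to the family-wise error. In finite samples it breaks the published guarantee: the error can exceed the level $\alpha$ with three identical agents, and can be arbitrarily close to $1$ with many. In large samples the permutation law generally has the wrong limit. We prove that the test is nevertheless asymptotically valid for comparing means. For every set of comparisons, every number of interims and arbitrary unequal variances, its error converges to a number in $[\alpha/2,\alpha]$, and we determine when this number is $\alpha$. We also give a non-asymptotic bound for $L$ agents and $N$ scores per interim. It is effective when $\log L=o(N^{1/3})$, and the exponent $1/3$ is sharp. The main tool is a new two-sided comparison inequality for random walks indexed by trees.

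## 1 Introduction

Training a reinforcement learning agent is expensive, so one wants to compare agents from few runs. AdaStop (Mathieu et al., 2024) collects scores in batches and stops as soon as a permutation test separates the agents. For two agents, it is an exact test of equality in distribution.

With more agents, AdaStop draws one permutation, applies it inside every compared pair, and takes the largest resulting statistic. The same score may thus be handed to several agents at once, so the result is not a relabelling of the data. What, then, is the error of the test?

We show that Theorem 1 of Mathieu et al., which asserts exact control for any number of agents, is false. Our main result is that the test is asymptotically valid anyway, for a reason unrelated to exchangeability. A shared permutation splits each agent into two independent copies, one for each position that it can occupy in a pair. Gluing the copies back together folds a tree, and we prove that folding makes all absolute increments of a tree-indexed walk jointly smaller.

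Section 2 defines the test and states the limits of our analysis. Section 3 reviews earlier work and the results that we use. Section 4 contains the theorems and Section 5 gives examples. The proofs are in Appendices A to D.

## 2 Shared permutations and the family-wise error

### 2.1 Definitions

There are $L$ **agents** and $K$ **interims**. At interim $i$, agent $a$ produces $N$ **scores** $X_{a,i,1},\dots,X_{a,i,N}$. All scores are independent. Those of agent $a$ have a common law, with mean $\mu_a$ and variance $s_a^2$.

A **design** $\mathbf C_0$ is a set of ordered pairs $(a,b)$ with $a\ne b$. We call $a$ the **left** agent and $b$ the **right** agent. Mathieu et al. propose the *all-pairs* design $\{(a,b):a<b\}$ and the *one-versus-all* design $\{(1,b):b>1\}$.

A permutation of $2N$ scores matters only through a vector $\varepsilon_i\in\{\pm1\}^{2N}$ with sum zero. The identity, written $\mathrm{id}$, has $N$ plus signs followed by $N$ minus signs. For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$ and $\mathbf C\subset\mathbf C_0$, put
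$$
D_k^{ab}(\varepsilon)=\frac1{\sqrt N}\sum_{i\le k}\sum_{n\le N}\big(\varepsilon_{i,n}X_{a,i,n}+\varepsilon_{i,N+n}X_{b,i,n}\big),\qquad
T_k^{\mathbf C}(\varepsilon)=\max_{(a,b)\in\mathbf C}|D_k^{ab}(\varepsilon)|.
$$
Let $\mathbb P_\varepsilon$ denote probability over uniform $\varepsilon$, with the data fixed. The **boundaries** are
$$
B_k^{\mathbf C}=\inf\Big\{x>0:\ \mathbb P_\varepsilon\big(T_m^{\mathbf C}\le B_m^{\mathbf C}\ \forall m<k,\ \ T_k^{\mathbf C}\ge x\big)\le q_k\Big\}.
$$
Here $\alpha\in(0,1)$, and $q_1$ is the largest multiple of $2/\binom{2N}{N}$ not exceeding $\alpha/K$. Beyond this, we use only that $\sum_kq_k\le\alpha$ and that $q_k\to\alpha/K$ as $N\to\infty$.

AdaStop starts from $\mathbf C=\mathbf C_0$. At interim $k$, as long as $T_k^{\mathbf C}(\mathrm{id})>B_k^{\mathbf C}$, it rejects a maximizing pair and removes it from $\mathbf C$.

Let $\mathbf I=\{(a,b)\in\mathbf C_0:\mu_a=\mu_b\}$. The **family-wise error** (FWE) is the probability of rejecting a pair of $\mathbf I$. An upper bound on it also applies to the hypotheses of equal laws.

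### 2.2 Why exchangeability does not apply

Lemma 2 of Mathieu et al. states that, under the null hypotheses, the statistics have the same law at every $\varepsilon$ as at $\mathrm{id}$. This holds for each pair separately, but not jointly. Indeed,
$$
D_1^{12}+D_1^{23}-D_1^{13}=N^{-1/2}\sum_n(\varepsilon_{1,n}+\varepsilon_{1,N+n})X_{2,1,n}.
$$
At the identity, one of the three absolute differences is therefore the sum of the other two. For a typical $\varepsilon$ there is no such relation.

### 2.3 Limitations and comparison with existing guarantees

| Setting | Mathieu et al. | This paper |
|---|---|---|
| Equal laws, $L=2$, any $N$ | FWE $\le\alpha$ | Not affected |
| Equal laws, $L\ge3$, any $N$ | FWE $\le\alpha$ claimed | False (Theorem 1) |
| Equal means, $N\to\infty$ | Limit $\alpha$ for $L=2$ | Limit in $[\alpha/2,\alpha]$ for every design (Theorem 2) |
| Equal means, finite $N$ | Left open | Bound uniform over designs (Theorem 3) |

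We analyse the test that enumerates all permutations. Our non-asymptotic constant is not explicit, so it does not certify experiments with $N=5$.

When $K>1$, Theorem 3 excludes small nonzero differences of means. The usual step-down argument for that case needs $B_k^{\mathbf C}$ to increase with $\mathbf C$, which we have not proved for $k>1$. The restriction disappears for the **closed version** of AdaStop, in the sense of Marcus et al. (1976). This version rejects a pair once every $\mathbf C$ containing it has satisfied $T_k^{\mathbf C}(\mathrm{id})>B_k^{\mathbf C}$ at some interim.

## 3 Permutation tests and comparison inequalities

### 3.1 Literature overview

**Pairwise permutation tests.** The step-down scheme is that of Romano and Wolf (2005). Permutation tests for pairwise comparisons appear in Petrondas and Gabriel (1983) and Richter and McCann (2007). Reusing one permutation across pairs resembles the synchronized permutations of Basso et al. (2009).

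**Validity without exchangeability.** Chung and Romano (2013, 2016) studentize or prepivot so that the permutation and sampling laws have the same limit. Xu et al. (2024) studentize in group-sequential trials with two arms. Burnett and Jaki (2024) treat all pairs sequentially using normal theory.

When the two limits differ, conservativeness is usually deduced from a positive semidefinite ordering of their covariances (Anderson, 1955; see Fogarty, 2026, for a recent extension). Our two covariance matrices have the same diagonal, so they are not ordered unless they are equal.

**Comparison inequalities.** The inequalities of Šidák (1967) and Royen (2014) compare a Gaussian vector with one made of independent blocks. Our split vector need not have such blocks. The Sudakov–Fernique inequality compares expected maxima, not probabilities. Slepian's inequality is one-sided, and here it points against validity.

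For tree-indexed walks, Pemantle and Peres (1994) compare events on rays, and Berger, Ji and Metz (2018) compare the range with that of a path. Theorem 4 instead allows a separate constraint on every pair of vertices. Its proof borrows the folding of graphs from Stallings (1983).

### 3.2 Background material

We use Hoeffding's inequality, with and without replacement, and the following results.

- **Four functions theorem** (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980). If nonnegative measurable functions on $\mathbb R^n$ satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\int f_1\int f_2\le\int f_3\int f_4$.
- **Slepian's inequality** (1962). Among centred Gaussian vectors $G$ with given variances, $\mathbb P(G_j\le t_j\ \forall j)$ is nondecreasing in the covariances.
- **Nazarov's inequality** (see Chernozhukov et al., 2017). If $M$ is the maximum of $p$ centred jointly Gaussian variables with variances at least $s^2$, then $\mathbb P(t<M\le t+\eta)\le(\eta/s)(\sqrt{2\log p}+2)$.
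- **Sakhanenko's coupling** (1984). Let $S$ be a sum of $n$ i.i.d. centred variables in $[-1,1]$ with variance $s^2$. It can be coupled with $g\sim\mathcal N(0,1)$ so that $\mathbb E\exp(c_0|S-s\sqrt n\,g|)\le1+\sqrt n$, where $c_0>0$ is absolute.
- **Cramér's theorem** (Petrov, 1975, Chapter VIII). Let $Y_n$ be i.i.d., bounded and centred, with variance $1$ and third moment $\kappa$. For $1\le z=o(\sqrt N)$,
$$\log\mathbb P\Big(N^{-1/2}\sum_{n\le N}Y_n>z\Big)=\log(1-\Phi(z))+\frac{\kappa z^3}{6\sqrt N}+O(z^4/N)+o(1).$$

## 4 The family-wise error of AdaStop

### 4.1 Failure of exact control

**Theorem 1 (No finite-sample control).** *Suppose that all agents have the same law and that $q_1>0$.*

*(a) For one-versus-all with Bernoulli$(p)$ scores and $\bar p=1-p$,*
$$\mathrm{FWE}\ge p^N\big(1-(1-\bar p^N)^{L-1}\big)+\bar p^N\big(1-(1-p^N)^{L-1}\big).$$

*(b) For one-versus-all with Gaussian scores, $\liminf_{L\to\infty}\mathrm{FWE}\ge2^{1-N}$.*

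*(c) Fix $N,K,\alpha$. For both one-versus-all and all-pairs, the supremum of the FWE over $L$ and over laws on $\{-1,0,1\}$ is $1$.*

*(d) For one-versus-all with uniform scores, $L=3$, $N=2$, $K=1$ and $\alpha=1/3$, the FWE is $199/540>\alpha$.*

Appendix A contains the proof.

### 4.2 Theoretical guarantees

Let $U_a,V_a,Z_a$, for $a\le L$, be independent Brownian motions with variance $s_a^2$ per unit time. Define
$$
M_k=\max_{(a,b)\in\mathbf I}|U_a(k)-V_b(k)|,\qquad R_k=\max_{(a,b)\in\mathbf I}|Z_a(k)-Z_b(k)|.
$$
We will see that the observed statistics converge to $R$, whereas the permuted ones converge to $M$. For $t\in(0,\infty)^K$, let
$$\pi_k(t)=\mathbb P(M_m\le t_m\ \forall m<k,\ M_k\ge t_k).$$

**Theorem 2 (Limiting family-wise error).** *Fix $\alpha$, $K$, a design, and score laws with $0<s_a^2<\infty$. Suppose that $\mathbf I\neq\emptyset$. There is a unique $\beta$ with $\pi_k(\beta)=\alpha/K$ for all $k$, and*
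$$
\lim_{N\to\infty}\mathrm{FWE}=\mathbb P(\exists k:R_k>\beta_k)\in[\alpha/2,\alpha].
$$
*The limit equals $\alpha$ if and only if no agent is both the left agent of a pair of $\mathbf I$ and the right agent of a pair of $\mathbf I$.*

*Choice of the design.* If the comparison graph is bipartite, orienting every pair from one class to the other makes the test asymptotically exact. The all-pairs test is asymptotically strictly conservative whenever three agents share a mean.

The next result allows the number of agents to grow with $N$.

**Theorem 3 (Many agents).** *Suppose that the scores lie in $[0,1]$ and that $s_a\ge s>0$ for all $a$.*

*(a) Suppose that $K=1$, or that no compared pair has $0<|\mu_a-\mu_b|\le6\sqrt{\log(LN)/N}$. Then, for every design,*
$$
\mathrm{FWE}\le\alpha+c\left(\frac{\log^3(LN)}{N}\right)^{1/6},
$$
*where $c$ depends only on $\alpha,K,s$. For the closed version, the bound holds for all $K$ and all means.*

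*(b) There are two such laws, with equal means, that have the following property. Let $\theta\in(1/3,1)$ and give each law to $\lceil e^{N^\theta}\rceil$ agents. Then the FWE of the all-pairs test tends to $1$.*

Theorems 2 and 3(a) are proved in Appendix C, and Theorem 3(b) in Appendix D.

### 4.3 A comparison inequality for tree-indexed walks

Let $\xi$ be a Lévy process such that, for each $l>0$, $\xi(l)$ has an even density that is nonincreasing on $(0,\infty)$. Brownian motion and symmetric stable processes are examples. The **walk** on a finite tree with positive edge lengths has independent increments along the edges. An edge of length $l$ carries a copy of $\xi(l)$.

**Theorem 4 (Contraction of trees).** *Let $W,W'$ be the walks on two trees with path metrics $d,d'$. Let $v_1,\dots,v_n$ and $v_1',\dots,v_n'$ be vertices such that $d'(v_i',v_j')\le d(v_i,v_j)$ for all $i,j$. Then, for all $t_{ij}\in[0,\infty]$,*
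$$
\mathbb P\big(|W(v_i)-W(v_j)|\le t_{ij}\ \forall i,j\big)\le\mathbb P\big(|W'(v'_i)-W'(v'_j)|\le t_{ij}\ \forall i,j\big).
$$

For Brownian motion, the hypothesis is exactly that of Sudakov–Fernique. On trees it thus yields a comparison of joint distribution functions.

The tree structure is needed. Take four independent standard Gaussians, and constrain only $W_1-W_2$ and $W_3-W_4$. Making $W_1$ and $W_3$ negatively correlated increases one distance and changes no other. It also strictly increases the probability, because the two constrained differences become correlated.

The case relevant to AdaStop is the upper bound in the following statement.

**Proposition 1.** *For every $t\in(0,\infty)^K$,*
$$
\tfrac12\,\mathbb P(\exists k:M_k>t_k)\le\mathbb P(\exists k:R_k>t_k)\le\mathbb P(\exists k:M_k>t_k).
$$
*The second inequality is an equality if and only if no agent occurs on both sides in $\mathbf I$.*

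Both results are proved in Appendix B.

## 5 Toy examples

All values below follow from the formulas above, with $\alpha=0.05$.

*Fair coins.* Consider one-versus-all with Bernoulli$(1/2)$ scores. For $N=4$ and $K=1$, Theorem 1(a) gives an error above $0.05$ with nine agents. For $N=5$ and $K=6$, the values in the MuJoCo study of Mathieu et al., 52 agents suffice. In that case the first interim alone exceeds $0.05$, although its budget is $1/126$.

*Gaussian scores.* With $N=5$ and $K=6$, Theorem 1(b) gives a limiting lower bound of $0.0625$. The failure is therefore not caused by ties or skewness.

*One noisy agent.* Let $K=1$ and $\mathbf I=\{(1,2),(2,3)\}$, and let $s_1,s_3\to0$. Then $M_1\to\max(|U_2(1)|,|V_2(1)|)$ and $R_1\to|Z_2(1)|$. The limit in Theorem 2 tends to $1-\sqrt{1-\alpha}\approx0.0253$. Letting $\alpha\to0$ shows that the factor $1/2$ cannot be improved.

## 6 Conclusion and future works

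Sharing a permutation costs AdaStop its exactness. The test remains asymptotically valid for means without studentization, and it uses at least half of its error budget.

The absolute values are essential. Without them, Slepian's inequality reverses the upper bound of Proposition 1, so a one-sided variant would not inherit our guarantee. It remains open whether the condition on the means in Theorem 3(a) can be dropped for the unmodified step-down rule. We also do not know the best rate in that bound.

## A Proof of Theorem 1

We use only the first interim, and write $T=\sqrt N\,T_1^{\mathbf C_0}$. The condition $q_1>0$ gives $N\ge2$ and $q_1\ge2/\binom{2N}N$. Hence AdaStop rejects whenever
$$T(\mathrm{id})>T(\varepsilon)\quad\text{for all }\varepsilon_1\ne\pm\mathrm{id}.\tag{1}$$
Such an $\varepsilon_1$ has $j$ minus signs in its left half and $j$ plus signs in its right half, with $1\le j\le N-1$. An agent with scores in $\{0,1\}$ then contributes a signed sum in $[-j,N-j]$ on the left, and in $[-(N-j),j]$ on the right.

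**(a)** Suppose that agent 1 scores only ones and another agent scores only zeros. Then $T(\mathrm{id})=N$. For $\varepsilon_1\ne\pm\mathrm{id}$, agent 1 contributes $N-2j$. Every comparison therefore lies in $[-j,N-j]$, and (1) holds. Exchanging zeros and ones leaves $T$ unchanged and gives a second, disjoint event. The two probabilities add up to the stated bound.

**(b)** We may take the scores to be standard Gaussian. For each $\varepsilon_1$, the normalized contributions of agents $2,\dots,L$ are i.i.d. $\mathcal N(0,1)$. Their extremes are $\pm\sqrt{2\log L}+o_P(1)$, so
$$T(\varepsilon)=\sqrt{2N\log L}+\Big|\sum_{n\le N}\varepsilon_{1,n}X_{1,1,n}\Big|+o_P(1).$$
With probability $2^{1-N}$, all scores of agent 1 have the same sign. The absolute value is then maximal only at $\pm\mathrm{id}$.

**(c)** For one-versus-all, let $L\to\infty$ and then $p\to1$ in (a).

For all-pairs, give probability $p=L^{-1/(N+1)}$ to the score $1$, probability $r=1/(L\sqrt p)$ to the score $-1$, and the rest to $0$. Then $Lp^N\to\infty$, $Lr\to\infty$ and $Lr(p+r)\to0$. With probability tending to $1$:

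- some agent scores only ones;
- some agent has a score $-1$;
- every agent with a score $-1$ has all its other scores equal to $0$.

On this event $T(\mathrm{id})=N+1$. An agent with a score $-1$ contributes $\pm1$, which lies in both intervals above. Thus $T(\varepsilon)\le N$ for $\varepsilon_1\ne\pm\mathrm{id}$, and (1) holds.

**(d)** Take the scores uniform on $[0,1]$. Let $m_a$ be the midpoint of the two scores of agent $a$, and $r_a$ their distance. Up to sign there are three sign vectors, and rejection is equivalent to (1), that is, to
$$2\max_{b=2,3}|m_1-m_b|>r_1+\max(r_2,r_3).$$
The pair $(m_b,r_b)$ has density $2$ on $\{0\le r/2\le m\le1-r/2\}$. Write the ordered scores of agent 1 as $u$ and $1-v$. Then $(u,v)$ has density $2$ on $\{u,v\ge0,\ u+v\le1\}$.

If $\max(r_2,r_3)=z$ and $r_b=r\le z$, the values of $m_b$ compatible with acceptance form an interval of length
$$\lambda_z(r)=1-r-\big(u-\tfrac{z+r}2\big)_+-\big(v-\tfrac{z+r}2\big)_+ .$$
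The acceptance probability is $8\iint_{0<r<z<1}\mathbb E[\lambda_z(z)\lambda_z(r)]\,dr\,dz$. For $h,z\in[0,1]$,
$$\mathbb E(u-h)_+=\tfrac{(1-h)^3}{3},\quad \mathbb E(u-h)_+^2=\tfrac{(1-h)^4}{6},\quad \mathbb E[(u-z)_+(v-h)_+]=\tfrac{(1-z-h)_+^4}{12}.$$
With $x=1-z$ and $y=1-r$, the integrand is therefore
$$xy-\tfrac1{12}x(x+y)^3-\tfrac13x^3y+\tfrac16\big(1-\tfrac{3z+r}2\big)_+^4.$$
The acceptance probability equals $8\big(\tfrac18-\tfrac{49}{1440}-\tfrac1{72}+\tfrac1{540}\big)=\tfrac{341}{540}$. ∎

## B Proof of Theorem 4 and Proposition 1

We first show that two elementary operations on a tree cannot decrease the probability. We then factor any contraction into these operations.

### B.1 Shortening and folding

**Lemma 1.** *Let $c_{ij}\in[0,\infty]$, and suppose that*
$$H(x_1,\dots,x_r)=\int\prod_{i<j\le n}\mathbf 1\{|x_i-x_j|\le c_{ij}\}\,dx_{r+1}\cdots dx_n$$
*is finite. Then $H(x)H(y)\le H(x\vee y)H(x\wedge y)$. Moreover, $H$ does not decrease when all arguments on one side of a point $m$ are reflected in $m$.*

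*Proof.* The constraint set is closed under coordinatewise maximum and minimum, so the four functions theorem gives the first claim. The function $H$ is even and invariant under a common translation of its arguments. We may therefore take $m=0$. With $|x|$ taken coordinatewise,
$$H(x)^2=H(x)H(-x)\le H(|x|)H(-|x|)=H(|x|)^2.\qquad∎$$

To **fold** two edges $ou,ov$ of equal length is to identify $u$ with $v$ and merge the two edges. The result is a tree. Marked vertices follow the identification.

**Lemma 2.** *The probability of $A=\{|W(v_i)-W(v_j)|\le t_{ij}\ \forall i,j\}$ does not decrease under a fold. It also does not decrease when an edge is shortened or contracted.*

*Proof.* **Folding.** Let $F(x,y)$ be the probability of $A$ when the increments $W(u)-W(o)$ and $W(v)-W(o)$ are set to $x$ and $y$. We claim that
$$F(x,y)+F(y,x)\le F(x,x)+F(y,y).\tag{2}$$
An even unimodal density is a mixture of uniform densities on centred intervals, and (2) is linear in $F$. We may thus assume that all other increments have such uniform laws. Then $F(x,y)$ is a constant multiple of a function $H(x,y,0)$ as in Lemma 1.

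By symmetry, assume $|y|\le|x|$ and $x\ne y$. The points $y$ and $0$ lie weakly on the same side of $m=(x+y)/2$, and reflection in $m$ sends $x$ to $y$. Put $f=F(x,y)$, $g=F(y,x)$ and $h=F(y,y)$. Lemma 1 gives
$$f\le h,\qquad g\le h,\qquad fg\le hF(x,x).$$
If $h=0$, then (2) is clear. Otherwise $(h-f)(h-g)\ge0$ gives $f+g\le h+fg/h\le h+F(x,x)$, which is (2).

Integrate (2) over two independent copies $\zeta,\zeta'$ of the edge increment. This gives $\mathbb EF(\zeta,\zeta')\le\mathbb EF(\zeta,\zeta)$. The two sides are the probabilities of $A$ before and after the fold.

**Shortening.** Let $f(x)$ be the probability of $A$ when the increment on the edge is set to $x$. It is a mixture of multiples of functions $H(x,0)$. By the same reflection, $f$ is even and nonincreasing in $|x|$. In particular $f\le f(0)$, which handles contraction.

For $0<l'<l$, the variable $\xi(l)$ is $\xi(l')$ plus an independent term. Translating a centred interval cannot increase its mass under an even unimodal density. Applying this to the level sets of $f$ gives $\mathbb Ef(\xi(l))\le\mathbb Ef(\xi(l'))$. ∎

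### B.2 Proof of Theorem 4

Regard the edges of the second tree as segments, and set $\varphi(v_i)=v_i'$. We extend $\varphi$ to a $1$-Lipschitz map on all vertices of the first tree, one vertex $w$ at a time. For the vertices $v$ already treated, consider the closed balls with centres $\varphi(v)$ and radii $d(v,w)$. They meet pairwise, by the triangle inequality. Pairwise intersecting subtrees of a tree have a common point, which we take as $\varphi(w)$.

Shorten each edge $uv$ to length $d'(\varphi(u),\varphi(v))$, contracting it if this length is zero. Then subdivide both trees so that $\varphi$ maps each edge isometrically onto an edge. Subdivision does not change the law of the walk at the original vertices.

As long as two adjacent edges have the same image, fold them. Each fold removes an edge, so the process stops. At that point $\varphi$ sends non-backtracking paths to non-backtracking paths. It is therefore an isometric embedding, and the probability of $A$ equals the right-hand side of the theorem. By Lemma 2, no step has decreased it. ∎

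### B.3 Proof of Proposition 1

**Upper bound.** The values $U_a(k),V_a(k)$ form the Brownian walk on a tree with $2L$ legs joined at a root. Each leg of agent $a$ has $K$ edges of length $s_a^2$. Fold the two legs of each agent together, starting at the root. The result is the tree of the $Z_a$, so Lemma 2 gives the bound.

**Equality.** If no agent occurs on both sides, then $M$ and $R$ have the same law.

Otherwise, let $(a,b)$ and $(b',a)$ belong to $\mathbf I$. Begin with the fold that identifies $U_a(1)$ and $V_a(1)$. For each $y$ we have $F(y,y)>0$, since the constraints hold whenever all walks are close to $y$ at times $1,\dots,K$. On the other hand,
$$F(x,y)\le\mathbb P(|x-V_b(1)|\le t_1),\qquad F(y,x)\le\mathbb P(|U_{b'}(1)-x|\le t_1),$$
and both bounds vanish as $|x|\to\infty$. Hence (2) is strict on a set of positive Lebesgue measure, and this fold strictly increases the probability.

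**Lower bound.** The families $U_a(k)-V_b(k)$ and $Z_a(k)-Z_b(k)$ have the same variances. At indices $(a,b,k)$ and $(a',b',k')$, the covariance of the first exceeds that of the second by
$$\min(k,k')\big(s_a^2\mathbf 1\{a=b'\}+s_b^2\mathbf 1\{b=a'\}\big)\ge0.$$
By Slepian's inequality, with $(a,b)$ ranging over $\mathbf I$,
$$\mathbb P(\exists a,b,k:U_a(k)-V_b(k)>t_k)\le\mathbb P(\exists a,b,k:Z_a(k)-Z_b(k)>t_k)\le\mathbb P(\exists k:R_k>t_k).$$
By symmetry and a union bound, $\mathbb P(\exists k:M_k>t_k)$ is at most twice the left-hand side. ∎

## C Proof of Theorems 2 and 3(a)

We approximate the permutation law, then locate the boundaries, and finally remove the false hypotheses. Assume $\mathbf I\neq\emptyset$ and $N\ge2$, since the other cases are trivial. Write $T_k=T_k^{\mathbf I}$ and $B_k=B_k^{\mathbf I}$, and put
$$\hat\pi_k(t)=\mathbb P_\varepsilon(T_m\le t_m\ \forall m<k,\ T_k\ge t_k),\qquad e_N=\mathbb P(\exists k:T_k(\mathrm{id})>B_k).$$

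### C.1 Approximation of the permutation law

Let $\delta$ be the supremum, over $k$ and $t$, of the three quantities
$$|\mathbb E\hat\pi_k(t)-\pi_k(t)|,\quad|\mathbb E[\hat\pi_k(t)^2]-\pi_k(t)^2|,\quad|\mathbb P(\exists m:T_m(\mathrm{id})>t_m)-\mathbb P(\exists m:R_m>t_m)|.$$

**Lemma 3.** *In the setting of Theorem 2, $\delta\to0$. In the setting of Theorem 3, $\delta\le c\log^{3/2}(LN)/\sqrt N$, with $c=c(K,s)$.*

*Proof.* Following Hoeffding (1952), take two independent uniform sign arrays $\varepsilon,\varepsilon'$. Then $\mathbb E[\hat\pi_k(t)^2]$ is the probability that both satisfy the event defining $\hat\pi_k(t)$. The signs sum to zero and the means agree on $\mathbf I$, so we may centre each agent's scores.

At interim $i$, divide $\{1,\dots,N\}$ into 16 cells according to the value of
$$\tau=(\varepsilon_{i,n},-\varepsilon_{i,N+n},\varepsilon'_{i,n},-\varepsilon'_{i,N+n})\in\{\pm1\}^4.$$
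A uniform balanced vector can be obtained from i.i.d. signs by flipping a uniformly chosen set of surplus signs. By Hoeffding's inequality, outside an event of probability $c/N$, all cell sizes therefore satisfy
$$|n_{i,\tau}-N/16|\le c\sqrt{N\log N}.\tag{3}$$

Let $S_{a,i,\tau}$ be the sum of the centred scores of agent $a$ over a cell. Given the signs, these sums are independent. The vector $N^{-1/2}\sum_\tau\tau S_{a,i,\tau}$ lists the left contribution and the negated right contribution of agent $a$ at interim $i$, under $\varepsilon$ and then under $\varepsilon'$.

For i.i.d. standard Gaussians $g_{a,i,\tau}$, the vector $\frac{s_a}4\sum_\tau\tau g_{a,i,\tau}$ has covariance $s_a^2I_4$. It thus gives the increments of $(U_a,V_a)$ and of an independent copy.

In the setting of Theorem 2, (3) and the central limit theorem show that the variables $N^{-1/2}S_{a,i,\tau}$ converge jointly in law to the $s_ag_{a,i,\tau}/4$. Hence $(T(\varepsilon),T(\varepsilon'))$ converges to two independent copies $(M,M')$ of $M$. Also $T(\mathrm{id})$ converges to $R$. The limits have continuous marginals, so the convergence of the probabilities is uniform in $t$.

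In the setting of Theorem 3, apply Sakhanenko's coupling independently to each cell sum, given the signs. Outside an event of probability $c/N$, for all $a,i,\tau$,
$$|S_{a,i,\tau}-s_a\sqrt{n_{i,\tau}}\,g_{a,i,\tau}|\le c\log(LN),\qquad|g_{a,i,\tau}|\le c\sqrt{\log(LN)}.$$
Together with (3), this puts each coordinate of $(T(\varepsilon),T(\varepsilon'))$ within $\eta=c\log(LN)/\sqrt N$ of that of $(M,M')$. Using one cell per interim couples $T(\mathrm{id})$ with $R$ in the same way.

The events in the definition of $\delta$ can then differ only if a Gaussian maximum lies within $\eta$ of its threshold. Each maximum involves at most $2L^2$ variables with variances at least $s^2$. Nazarov's inequality bounds this probability by $c\eta\sqrt{\log L}$. ∎

### C.2 Control of the boundaries

Let $p_1,\dots,p_K>0$ have sum less than $1$. The equations $\pi_k(t)=p_k$ can be solved successively. Indeed, $\pi_k$ is continuous, and in the variable $t_k$ it decreases from $1-\sum_{m<k}p_m$ to $0$. The decrease is strict because the Gaussian walks have full support. The solution $t(p)$ is therefore unique and continuous in $p$.

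Put $\rho(p)=\mathbb P(\exists k:R_k>t_k(p))$. This function is continuous, and Proposition 1 gives
$$\tfrac12\sum_kp_k\le\rho(p)\le\sum_kp_k.\tag{4}$$

**Lemma 4.** *Let $\gamma>0$ and $\Delta=\delta+3K\delta/\gamma^2$. Write $q\pm\gamma$ for the vector $(q_k\pm\gamma)_k$. If $\alpha+K\gamma<1$, then $e_N\le\rho(q+\gamma)+\Delta$. If $\gamma<\min_kq_k$, then $e_N\ge\rho(q-\gamma)-\Delta$.*

*Proof.* For each $t$, we have $\mathbb E[(\hat\pi_k(t)-\pi_k(t))^2]\le3\delta$. Take $t=t(q+\gamma)$. By Chebyshev's inequality, outside an event of probability $3K\delta/\gamma^2$, we have $\hat\pi_k(t)>q_k$ for all $k$.

In that case $B_k\ge t_k$ for all $k$, by induction. Indeed, if $B_m\ge t_m$ for $m<k$, then every $x\le t_k$ satisfies
$$\mathbb P_\varepsilon(T_m\le B_m\ \forall m<k,\ T_k\ge x)\ge\hat\pi_k(t)>q_k.$$
A crossing of $B$ is then a crossing of $t$, which proves the first bound.

For the second bound, take $t=t(q-\gamma)$. With the same exceptional probability, $\hat\pi_k(t)\le q_k$ for all $k$. If $B_m\le t_m$ for $m<k$, the displayed probability at $x=t_k$ is at most $\hat\pi_k(t)$, so $B_k\le t_k$. A crossing of $t$ is then a crossing of $B$. ∎

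### C.3 Removal of the false hypotheses

For $x>0$, let $E_x$ be the event that $B_1^{\mathbf C_0}\le x$ and that $|D_1^{ab}(\mathrm{id})|>x$ holds exactly for the pairs of $\mathbf C_0\setminus\mathbf I$. We have $B_1^{\mathbf C}\le B_1^{\mathbf C_0}$ for all $\mathbf C$. On $E_x$, AdaStop therefore begins by removing all false pairs, and it reaches $\mathbf C=\mathbf I$ during the first interim. Hence
$$|\mathrm{FWE}-e_N|\le\mathbb P(E_x^c).\tag{5}$$

**Proof of Theorem 2.** Take $x=N^{1/4}$. Distinct signs of $\varepsilon_1$ have correlation $-1/(2N-1)$, so $\mathbb E_\varepsilon(\sum_n\varepsilon_{1,n}z_n)^2\le2\sum_nz_n^2$ for every $z\in\mathbb R^{2N}$. Thus $\mathbb E[T_1^{\mathbf C_0}(\varepsilon)^2]=O(1)$. Two applications of Markov's inequality give
$$\mathbb P(B_1^{\mathbf C_0}>x)\le\frac{\mathbb E[T_1^{\mathbf C_0}(\varepsilon)^2]}{q_1x^2}\to0.$$
Moreover, $D_1^{ab}(\mathrm{id})=\sqrt N(\mu_a-\mu_b)+O_P(1)$. Hence $\mathbb P(E_x)\to1$.

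In Lemma 4, let $N\to\infty$ and then $\gamma\to0$. With (5), this gives $\mathrm{FWE}\to\rho(\alpha/K,\dots,\alpha/K)$. The bounds and the equality case follow from Proposition 1. ∎

**Proof of Theorem 3(a).** Let $\gamma$ be the cube root of the bound on $\delta$ in Lemma 3. If $\alpha+K\gamma\ge1$, the claim is trivial. Otherwise, Lemma 4 and (4) give
$$e_N\le\alpha+(4K+1)\gamma\le\alpha+c\big(\log^3(LN)/N\big)^{1/6}.$$
It remains to compare the FWE with $e_N$.

For the closed version, $\mathrm{FWE}\le e_N$ by definition. If $K=1$, the first erroneous rejection occurs with $\mathbf C\supset\mathbf I$. Then $T_1^{\mathbf I}(\mathrm{id})=T_1^{\mathbf C}(\mathrm{id})>B_1^{\mathbf C}\ge B_1^{\mathbf I}$, so again $\mathrm{FWE}\le e_N$.

Under the condition on the means, take $x=3\sqrt{\log(LN)}$. Hoeffding's inequality without replacement gives
$$\mathbb P_\varepsilon(T_1^{\mathbf C_0}\ge x)\le2L^2e^{-x^2/2}\le q_1$$
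for $N\ge N_0(\alpha,K)$, so $B_1^{\mathbf C_0}\le x$. Smaller values of $N$ are absorbed in $c$. Outside an event of probability $2L^2e^{-x^2}\le1/N$, every $D_1^{ab}(\mathrm{id})$ is within $x$ of $\sqrt N(\mu_a-\mu_b)$. For false pairs, this last quantity exceeds $2x$ in absolute value. Thus $\mathbb P(E_x^c)\le1/N$, and (5) concludes the proof. ∎

## D Proof of Theorem 3(b)

The obstruction is skewness, as in the normal calibration of many tests (Liu and Shao, 2014). Permuting nearly cancels the skewness that is present in the observed sums.

Let $Y$ be a standardized Bernoulli$(1/3)$ variable, so that $\kappa=\mathbb EY^3>0$. Give the law of $Y$ to $m=\lceil e^{N^\theta}\rceil$ agents and the law of $-Y$ to $m$ others. A common affine map sends both laws into $[0,1]$ without changing the test. Put
$$x=\sqrt{2\log m},\qquad h=\frac{\kappa x^2}{24\sqrt N}.$$
Then $x=o(\sqrt N)$, $h=o(x)$ and $x^4/N=o(xh)$. Since $\theta>1/3$, the product $xh$ grows like a positive power of $N$.

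**Observed statistic.** By Cramér's theorem,
$$\log\Big(m\,\mathbb P\Big(N^{-1/2}\sum_nY_n>x+2h\Big)\Big)=(-2+4+o(1))\,xh\to\infty.$$
With probability tending to $1$, some agent of the first group has a normalized sum above $x+2h$, and some agent of the second group has one below $-x-2h$. Then $T_1^{\mathbf C_0}(\mathrm{id})>2x+4h$.

**Permuted statistic.** With probability tending to $1$, the signs in each half of $\varepsilon_1$ sum to at most $N^{3/4}$ in absolute value. Fix such signs, and let $S$ be the normalized left or right contribution of any agent. Expanding the cumulant generating function of $Y$ gives
$$\log\mathbb Ee^{\pm xS}\le\frac{x^2}2+\frac{\kappa x^3N^{3/4}}{6N^{3/2}}+O(x^4/N)=\frac{x^2}2+o(xh).$$
Chernoff's bound yields $\mathbb P(|S|>x+h)\le(2/m)e^{-(1+o(1))xh}$. There are $4m$ such contributions, so $\mathbb P(T_1^{\mathbf C_0}(\varepsilon)>2x+2h)\to0$.

Since $q_1\to\alpha/K>0$, Markov's inequality shows that $B_1^{\mathbf C_0}\le2x+3h$ with probability tending to $1$. AdaStop then rejects at the first interim, although all means are equal. ∎
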